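# On the Existence of a Farkas Lemma for Conic Programming and for the Transportation Problem

Claude

*Autonomous unpublished manuscript*

By a Farkas lemma we mean a description of the infeasible problems of a class by certificates which belong to a standard Borel space and are checked by a Borel condition. We prove that a separable Banach space ordered by a closed generating cone has no Farkas lemma for the systems $Ay=b$, $y\ge0$, unless it has finite codimension in its bidual. We then study the transportation problem on an arbitrary measurable set. For plans having a density with respect to the product of the marginals we obtain a Farkas lemma without closedness or interiority conditions, which is nonasymptotic for two marginals. For these plans feasibility alone gives zero duality gap for bounded objectives. For general plans no Farkas lemma exists, even on one fixed locally closed set. Finally, in the pair $(\ell_\infty,\ell_1)$ and under Clark's no-arbitrage conditions, neither the presence nor the absence of a gap with the topological dual can be certified.

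*Key words:* conic programming; Farkas lemma; duality gap; transportation problem; analytic set

*MSC subject classification:* Primary: 90C05, 90C46; secondary: 03E15, 46B10, 49Q22

---

**1. Introduction.** When a finite linear system $Ay=b$, $y\ge0$ has no solution, the Farkas lemma supplies a certificate: a vector $z$ with $A^*z\ge0$ and $\langle z,b\rangle<0$. For other cones such a vector exists only when $b$ lies outside the closure of the image of the cone. Complete systems of certificates were found by Ramana [18] for semidefinite programs and by Liu and Pataki [15] for closed cones in finite dimensions. See Pouchol et al. [17] for a recent result in Hilbert spaces.

In more general spaces, versions of the lemma without closedness were proposed by Lasserre [13] and Clark [6]. Zălinescu [22] deduced both from the asymptotic lemma, and pointed out that a theorem of the alternative says little unless its form is restricted. He also disproved the assertion of Clark [5] that no-arbitrage conditions imply zero duality gap, and repaired it in finite dimensions. This leaves open whether any genuine criterion for infeasibility, or for zero duality gap, exists in spaces such as $L^1$.

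We use a very permissive notion of criterion. A property of the elements $d$ of a standard Borel space $\mathcal D$ is *certifiable* if there are a standard Borel space $\mathcal Z$ and a Borel set $\mathcal R\subset\mathcal D\times\mathcal Z$ such that $d$ has the property iff $(d,z)\in\mathcal R$ for some $z$. In other words, the property defines an analytic set. A certificate may thus consist of countably many vectors, functionals or measures, and checking it may involve countably many limits.

In §2 we show that, outside the quasi-reflexive separable spaces, infeasibility is not certifiable for any closed generating cone. So in $L^1$ a Farkas lemma must use the structure of the operator. In §3 we obtain such a lemma, and a duality theorem, for the transportation problem with densities. In §4 we show that the densities cannot be dropped. In §5 we return to Clark's conditions.

Let $(X,Y)$ be a dual pair and $P\subset Y$ a closed convex cone. We order $Y$ by $P$ and $X$ by $K:=\{x\mid\langle x,y\rangle\ge0\ \forall y\in P\}$. The intrinsic core of a convex set $C$ is denoted by $\operatorname{icr}C$. For $c\in X$, the values of the primal problem and of its algebraic dual are

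$$\alpha:=\sup\{\langle c,y\rangle\mid Ay=b,\ y\ge0\},\qquad \beta_0:=\inf\{\langle z,b\rangle\mid A^*z\ge c\}.$$

If $A\bar y=b$ and $L$ is the $\sigma(X,Y)$-closure of $\operatorname{Im}A^*$, Clark's topological dual has the value

$$\beta:=\inf\{\langle x,\bar y\rangle\mid x\in L,\ x\ge c\}.$$

One has $\alpha\le\beta\le\beta_0$.

Let $\mathbb N:=\{0,1,\dots\}$ and let $S$ be the set of finite sequences $s=(s_0,\dots,s_{|s|-1})$ in $\mathbb N$. We write $s\subset t$ if $s$ is an initial segment of $t$, and $s^\frown n$ for the children of $s$. A *tree* is a nonempty set $T\subset S$ closed under initial segments. A *branch* of $T$ is a sequence $\sigma\in\mathbb N^{\mathbb N}$ all of whose initial segments $\sigma|k$ lie in $T$. The trees form a closed subset of $\{0,1\}^S$, and those without a branch form a set which is not analytic (Kechris [10, Theorem 27.1]). Since Borel preimages of analytic sets are analytic, we have the following test.

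(T) *A property is not certifiable if there is a Borel map $T\mapsto d(T)$ such that $d(T)$ has the property iff $T$ has no branch.*

**2. Cones without a Farkas lemma.** In this section $Y$ is a separable Banach space with closed unit ball $B$, and $X=Y^*$ carries its weak\* Borel structure. We consider the systems

$$y\in P,\qquad\langle a_j,y\rangle=b_j\quad(j\in\mathbb N),\tag{1}$$

with data in $(X\times\mathbb R)^{\mathbb N}$. Every equation $Ay=b$ with values in a separable Banach space can be written in this way. Conversely, rescaling the rows of (1) gives a compact operator into $\ell_2$. We say that $P$ *has a Farkas lemma* if the infeasibility of (1) is certifiable.

Let $P^{**}$ be the weak\* closure of $P$ in $Y^{**}$, and set

$$d(P):=\dim\big((Y+\operatorname{span}P^{**})/Y\big).$$

The set $P\cap B$ is weak\* dense in $D:=\{\xi\in P^{**}\mid\|\xi\|\le1\}$. This follows by separation from the Hahn–Banach formula $\sup_{y\in P\cap B}\langle x,y\rangle=\min_{h\in K}\|x+h\|$.

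If $d(P)=0$, then $P\cap B$ is weakly compact and $P$ has a Farkas lemma. Indeed, (1) is then infeasible iff for every $m$ there is a finitely supported $z$ with $\sum z_jb_j>m\sup_{y\in P\cap B}\langle\sum z_ja_j,y\rangle$.

**Theorem 2.1.** *Assume that $d(P)=\infty$, or that $d(P)>0$ and $\operatorname{icr}P^{**}=\varnothing$. Then $P$ has no Farkas lemma.*

**Proof.** By (T), it suffices to attach to each tree $T$, in a Borel way, a system (1) which is solvable iff $T$ has a branch. Fix a dense sequence $(d_i)$ in $Y$.

*Case 1: $d(P)>0$ and $\operatorname{icr}P^{**}=\varnothing$.* We first note that for $u\in P^{**}$ and $\varepsilon>0$ there exist

$$v\in P,\ h\in K\quad\text{with}\quad\|v\|\le\varepsilon,\quad\langle h,v\rangle=1,\quad\langle h,u\rangle\le\varepsilon.\tag{2}$$

Indeed, since $u\notin\operatorname{icr}P^{**}$, some $\zeta\in D$ satisfies $\varepsilon^{-2}u-\zeta\notin P^{**}$. Separation gives $h\in K$ with $\langle h,\zeta\rangle>\varepsilon^{-2}\langle h,u\rangle$. The same inequality holds with some $v'\in P\cap B$ in place of $\zeta$. Take $v:=\varepsilon v'$ and normalize $h$.

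Fix $\xi\in D\setminus Y$, and set $M:=3/\operatorname{dist}(\xi,Y)$ and $R:=3M+1$. Let $(r_j)$ list the finitely supported rational probability vectors on $\mathbb N$, and put $\varepsilon_j:=\sum_nr_j(n)2^{-n}$. At step $n=0,1,\dots$ we choose successively:

- $g_n\in X$ vanishing at $d_i,y_i,v_i$ for $i<n$, with $\|g_n\|\le M$ and $\langle g_n,\xi\rangle=2$. This is possible because the norm of $\xi$ on the annihilator of a finite-dimensional subspace of $Y$ is at least $\operatorname{dist}(\xi,Y)$.
- $v_n\in P$ and $h_n\in K$, by (2), such that $\langle h_n,v_n\rangle=1$ and
$$\Big\langle h_n,\xi+\sum_{i<n}(y_i+v_i)\Big\rangle<\frac{\varepsilon_n}{9R},\qquad MR\|v_n\|\le2^{-n-1},\qquad R\langle h_j,v_n\rangle\le\frac{2^{-n}\varepsilon_j}{3}\quad(j<n).$$
- $y_n\in P\cap B$ so close to $\xi$ in the weak\* topology that $\langle g_j,y_n\rangle\ge1$ and $\langle h_j,y_n\rangle\le\varepsilon_j/9$ for $j\le n$.

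Then $g_n\to0$ weak\*, and for every $j$

$$3\sup_i\langle h_j,y_i\rangle+R\sum_{i\ne j}\langle h_j,v_i\rangle\le\varepsilon_j.\tag{3}$$

For a finite or infinite sequence $s$, let $x^s(n):=2^{-k}$, where $k$ is the number of indices $i<|s|$ with $s_0+\dots+s_i+i<n$. Define

$$a_j:=\sum_nr_j(n)g_n-h_j,\qquad b_j:=\min_{s\in T}\sum_nr_j(n)x^s(n).$$

The minimum is taken over finitely many values and is a Borel function of $T$.

Let $y$ solve (1). Choose $n_1<n_2<\cdots$ with $\langle g_{n_k},y\rangle\le4^{-k}$. For $m\ge1$, take $r_j$ proportional to $\sum_{k=1}^m2^k1_{\{n_k\}}$. Since $\langle h_j,y\rangle\ge0$, the $j$th equation provides $s\in T$ with

$$\sum_{k=1}^m2^kx^s(n_k)\le\sum_{k=1}^m2^k\langle g_{n_k},y\rangle<1.$$

So $x^s(n_k)<2^{-k}$ for $1\le k\le m$. Hence $|s|>m$ and $s_k<n_{k+1}$ for $k<m$. By König's lemma, $T$ has a branch.

Conversely, let $\sigma$ be a branch of $T$. Then $0\le b_j\le\sum_nr_j(n)x^\sigma(n)$. The sequence $x(n):=x^\sigma(n)+2^{1-n}$ decreases from $3$ to $0$. For $t\in[0,R]^{\mathbb N}$ set

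$$y(t):=\sum_i\big(x(i)-x(i+1)\big)y_i+\sum_it_iv_i\in P.$$

On the first sum $g_n$ takes a value in $[x(n),3M]$, and on the second a value of modulus at most $2^{-n}$. Therefore

$$x^\sigma(n)+2^{-n}\le\langle g_n,y(t)\rangle\le R.$$

Together with (3), this shows that

$$\Phi_j(t):=\sum_nr_j(n)\langle g_n,y(t)\rangle-b_j-\langle h_j,y(t)-t_jv_j\rangle\in[0,R].$$

The map $\Phi$ is continuous on the cube $[0,R]^{\mathbb N}$, so it has a fixed point $t$ by the Schauder–Tychonoff theorem. The equality $\Phi(t)=t$ says that $y(t)$ solves (1).

*Case 2: $d(P)=\infty$ and $\operatorname{icr}P^{**}\ne\varnothing$.* Take $w\in\operatorname{icr}P^{**}$ with $\|w\|<1$. Then $w\in\operatorname{icr}D$. List $S$ as $s^0=\varnothing,s^1,\dots$ so that the parent of $s^n$ has an index $\kappa(n)<n$. At step $n$ we choose the following objects; all the functionals chosen will vanish at $w$.

- If $n\ge1$, a point $y_n\in P\cap B$ at which all $f_{k,m}$ with $m<n$ take the same values as at $\xi_{\kappa(n)}$. It exists because the images of $P\cap B$ and $D$ under finitely many elements of $X$ have the same relative interior, which contains the image of $\operatorname{icr}D$.
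- A point $\xi_n\in\operatorname{icr}D$, annihilated by all the earlier functionals and lying outside $Y_n:=Y+\operatorname{span}\{w,\xi_0,\dots,\xi_{n-1}\}$. As $d(P)=\infty$, one can take $\xi_n=w+\zeta$ with a small $\zeta\in\operatorname{span}P^{**}$.
- A functional $\varphi_n\in Y^{***}$ vanishing on the closed subspace $Y_n$, with $\varphi_n(\xi_n)=1$.
- For each $k\le n$, by Helly's lemma, $f_{k,n}\in X$ with $\|f_{k,n}\|\le\|\varphi_k\|+1$ which agrees with $\varphi_k$ at $w$ and at $\xi_i,y_i,d_i$ for $i\le n$.

Then $\varphi_k(\xi_i)=\delta_{ki}$ for all $k,i$. For each $k$ we have $f_{k,n}\to0$ weak\* as $n\to\infty$. Moreover, $\langle f_{k,n},y_i\rangle$ equals $1$ if $i>n$ and $\kappa(i)=k$, and $0$ otherwise. Consider the equations

$$\langle f_{0,0},y\rangle=1,\qquad\big(1-1_T(s^n)\big)\langle f_{n,n},y\rangle=0,$$

$$\langle f_{k,n-1}-f_{k,n},y\rangle=2\delta_{k,\kappa(n)}\langle f_{n,n},y\rangle\qquad(k<n).$$

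Let $y$ be a solution and $\langle f_{k,k},y\rangle\ne0$. Since $\langle f_{k,n},y\rangle\to0$, there is $n$ with $\kappa(n)=k$ and $\langle f_{n,n},y\rangle\ne0$, and then $s^n\in T$. Starting from $k=0$, we get a branch. Conversely, if $0=n_0<n_1<\cdots$ are the indices of the nodes of a branch, then $y:=\sum_{m\ge1}2^{1-m}y_{n_m}\in P$ is a solution. □

Recall that $Y$ is quasi-reflexive if $\dim Y^{**}/Y<\infty$.

**Corollary 2.1.** *A separable Banach space $Y$ carries a closed convex cone $P$ which satisfies $P-P=Y$ and has a Farkas lemma iff $Y$ is quasi-reflexive. The positive cone of a separable Banach lattice has a Farkas lemma iff the lattice is reflexive.*

**Proof.** If $P-P=Y$, then $B$ lies in a multiple of $(P\cap B)-(P\cap B)$. Hence $\operatorname{span}P^{**}=Y^{**}$, and Theorem 2.1 gives the necessity in the first assertion.

Conversely, let $Y$ be quasi-reflexive and take $P=Y$. Then (1) is infeasible iff $(0,1)$ lies in the weak\* closure of $\operatorname{span}\{(a_j,b_j)\}$ in $X\times\mathbb R$. In the dual of a separable quasi-reflexive space, every point of the weak\* closure of a subspace is the weak\* limit of a sequence from that subspace (see Ostrovskii [16, §1]). Such a sequence is a certificate.

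A nonreflexive Banach lattice contains $c_0$ or $\ell_1$ (Lindenstrauss and Tzafriri [14, Theorem 1.c.5]), so it is not quasi-reflexive. In a reflexive one, $d(P)=0$. □

Thus there is no Farkas lemma in $\ell_1$, $c_0$, $L^1[0,1]$, $C[0,1]$ or the trace class on $\ell_2$, whatever closed generating cone is used. This does not conflict with the results discussed in [22, §4]. Lasserre's condition certifies feasibility, and Clark's involves membership in a weak\* closure.

When $0<d(P)<\infty$ both outcomes occur. For $Y$ quasi-reflexive but not reflexive, the cone $Y$ has a Farkas lemma, while $Y\times\ell_2^+$ has none. We do not classify the cones with $0<d(P)<\infty$ and $\operatorname{icr}P^{**}\ne\varnothing$.

The sequences $(g_n),(y_n)$ in Case 1 are those of James [8], and Case 2 adapts the construction of Davis and Johnson [7] to cones. The closest earlier results are Ostrovskii's theorems on weak\* derived sets of arbitrarily high countable order (see [16]), which essentially contain the case $P=Y$. Non-Borel sets in nonreflexive spaces were also obtained by Kaufman [9], by changing the norm. In Theorem 2.1 the cone is prescribed and only linear equations may be imposed.

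**3. Duality and solvability results for the transportation problem.** Let $(\Omega_i,\mu_i)$, $1\le i\le N$, be standard probability spaces, where $N\ge2$. Let $\lambda$ be the product measure and $E$ a measurable subset of the product. We take $Y=L^1(E,\lambda)$ and $X=L^\infty(E,\lambda)$ with the usual order, extend functions by zero outside $E$, and ignore null sets.

For $y\in Y$, let $y_i\in L^1(\mu_i)$ be the integral of $y$ over all variables except the $i$th, and set $Ay:=(y_1,\dots,y_N)$. The solutions of

$$Ay=\mathbf 1,\qquad y\ge0,\tag{4}$$

where $\mathbf 1:=(1,\dots,1)$, are the densities of the plans on $E$ with marginals $\mu_i$. For $z\in\prod L^\infty(\mu_i)$ we have

$$(A^*z)(\omega)=\sum_iz_i(\omega_i)\quad(\omega\in E),\qquad p(z):=\langle z,\mathbf 1\rangle=\sum_i\int z_i\,d\mu_i.$$

In general $A(P)$ is not closed and has no interior. The next lemma replaces both properties.

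**Lemma 3.1.** *Let $g\in P$ satisfy $0<g_i\le1$ for all $i$, and let $\gamma^n\in P$ satisfy $A\gamma^n\to r:=\mathbf 1-Ag$ in norm. Then for $c\in X$ and $\varepsilon>0$ there is a solution $y$ of (4) with $y\ge g/2$ and*

$$\langle c,y\rangle\ge\langle c,g\rangle+\liminf\langle c,\gamma^n\rangle-\varepsilon.$$

**Proof.** We first show how $g$ can be used to correct one marginal without changing the others. Fix $i$ and write $\omega=(u,w)$ with $u\in\Omega_i$. The map $u\mapsto g(u,\cdot)$ is measurable, with nonzero values in a separable $L^1$ space. The nonzero elements of that space are covered by countably many open balls with center $f$ and radius $\|f\|/4$. Two nonnegative functions in such a ball have a minimum of norm at least $\|f\|/2$. Hence $\Omega_i$ splits into countably many *cells* $U$, each with a constant $\delta_U>0$ such that

$$m(u,u'):=\int\min\{g(u,w),g(u',w)\}\,dw\ge\delta_U\qquad(u,u'\in U).$$

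Let $q\in L^1(\mu_i)$ vanish outside a cell $U$ and have integral $0$. If $q=0$, put $\varphi:=0$. Otherwise define $\varphi$ to be zero for $u\notin U$, and for $u\in U$ put

$$\varphi(u,w):=\frac1{\|q^+\|_1}\int_U\big[q^+(u)q^-(u')-q^-(u)q^+(u')\big]\frac{\min\{g(u,w),g(u',w)\}}{m(u,u')}\,d\mu_i(u').$$

Then $\varphi$ vanishes where $g$ does. Integration in $w$ gives $q$, and integration in $u$ gives $0$ by antisymmetry. Thus

$$\varphi_i=q,\qquad\varphi_j=0\ \ (j\ne i),\qquad\|\varphi\|_1\le\|q\|_1,\qquad\varphi\ge-\delta_U^{-1}q^-g.\tag{5}$$

Next we split $r$ among the countably many boxes $V=U_1\times\dots\times U_N$, where $U_i$ is a cell of $\Omega_i$. The marginals of $\gamma^n1_V$ are dominated by those of $\gamma^n$, so they are uniformly integrable. Passing to a subsequence, we may assume that $\langle c,\gamma^n\rangle$ converges and that, for every $V$,

$$A(\gamma^n1_V)\to r^V\ \text{weakly},\qquad\langle c,\gamma^n1_V\rangle\to c_V.$$

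The mass of $\gamma^n$ outside the boxes formed from the first $k$ cells of each factor tends to $0$ as $k\to\infty$, uniformly in $n$. Therefore $\sum r^V=r$ and $\sum c_V=\lim\langle c,\gamma^n\rangle$. The functions $r_i^V$ take values in $[0,1]$, vanish outside $U_i$, and have a common integral $m_V$. We discard the boxes with $m_V=0$, for which $c_V=0$.

Fix $V$ and $\eta_V>0$. By Mazur's theorem there is $\gamma\in P$, vanishing outside $V$, with $(A\gamma,\langle c,\gamma\rangle)$ as close in norm to $(r^V,c_V)$ as we wish. Multiply $\gamma$ by $\prod_i\min\{1,r_i^V/\gamma_i\}$, a factor being $1$ where $\gamma_i=0$. This makes the marginals at most $r_i^V$ and removes mass at most $\sum_i\|\gamma_i-r_i^V\|_1$. Rescaling, we obtain $\gamma^V\in P$ of mass $m_V$ with

$$\gamma_i^V\le(1+\eta_V)r_i^V,\qquad\langle c,\gamma^V\rangle\ge c_V-\eta_V.$$

Each $q:=r_i^V-\gamma_i^V$ vanishes outside $U_i$, has integral $0$, and satisfies $q^-\le\eta_V$. Applying (5) for every $i$ and adding, we get $\varphi^V\in Y$ with

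$$A(\gamma^V+\varphi^V)=r^V,\qquad\|\varphi^V\|_1\le2N\eta_V,\qquad\varphi^V\ge-\eta_V\Big(\sum_i\delta_{U_i}^{-1}\Big)g.$$

Choose the $\eta_V$ so that $\sum_V\eta_V\sum_i\delta_{U_i}^{-1}\le1/2$ and $(1+2N\|c\|_\infty)\sum_V\eta_V\le\varepsilon$. Then $y:=g+\sum_V(\gamma^V+\varphi^V)$ has the required properties. □

**Theorem 3.1.** *If (4) has a solution, then $\alpha=\beta=\beta_0$ for every $c\in L^\infty(E,\lambda)$.*

**Proof.** Let $\bar y$ be a solution. Then $\beta_0$ is finite. We claim that $(\mathbf 1,\beta_0)$ lies in the closure of the cone $\{(A\gamma,t)\mid\gamma\ge0,\ t\le\langle c,\gamma\rangle\}$. Otherwise separation gives $z$ and $\tau\ge0$ with $A^*z\ge\tau c$ and $p(z)<\tau\beta_0$. For $\tau>0$ this contradicts the definition of $\beta_0$, and for $\tau=0$ the existence of $\bar y$.

So there are $\gamma^n\ge0$ with $A\gamma^n\to\mathbf 1$ and $\liminf\langle c,\gamma^n\rangle\ge\beta_0$. For $\theta\in(0,1)$, Lemma 3.1 applied to $\theta\bar y$ and $(1-\theta)\gamma^n$ gives $\alpha\ge\theta\langle c,\bar y\rangle+(1-\theta)\beta_0$. Let $\theta\to0$. □

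Hence, for this class, the conclusion of Clark [5, Theorem 3] holds under feasibility alone. For general plans and forbidden routes, by contrast, the dual computes a relaxed primal value which can differ from the true one; see Beiglböck et al. [1].

To describe solvability, set $\mathcal C:=\{A^*z\mid A^*z\ge0,\ p(z)\le1\}$.

**Theorem 3.2.** (i) *The system (4) has no solution iff there are an index $i$, a set $U\subset\Omega_i$ with $\mu_i(U)>0$, and a sequence in $\mathcal C$ which tends to $\infty$ a.e. on $\{\omega\in E\mid\omega_i\in U\}$.*

(ii) *If $\lambda(E)>0$, then (4) has a solution which is positive a.e. on $E$ iff $\mathcal C$ is bounded in measure.*

**Proof.** A solution $y$ satisfies $\int fy\le1$ for all $f\in\mathcal C$. By Fatou's lemma this excludes a sequence as in (i). If $y>0$ on $E$, it also shows that $\mathcal C$ is bounded in measure.

Suppose now that no sequence as in (i) exists, or that $\lambda(E)>0$ and $\mathcal C$ is bounded in measure. Then

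$$A^*z\ge0\ \Rightarrow\ p(z)\ge0.\tag{6}$$

Otherwise, adding the constant $-p(z)$ to $z_1$ and taking multiples, we would get a sequence in $\mathcal C$ tending to $\infty$ on all of $E$.

The set $\mathcal G:=\{g\in P\mid\int fg\le1\ \forall f\in\mathcal C\}$ is bounded and closed under countable convex combinations. So it has an element $g$ of maximal support. Put $F:=\{\omega\in E\mid g(\omega)=0\}$.

Each $n1_F$ belongs to the $L^1$-closure of $\mathcal C-P$. If not, some bounded $h\ge0$ would satisfy $0\le\sup_{f\in\mathcal C}\int fh<n\int_Fh$. A positive multiple of $h$ would then lie in $\mathcal G$, contradicting maximality. Choose $f_n\in\mathcal C$ with $\|(n1_F-f_n)^+\|_1\le2^{-n}$. Then $f_n\to\infty$ a.e. on $F$.

Let $U:=\{g_i=0\}$, so that $\{\omega\in E\mid\omega_i\in U\}\subset F$. Under the first supposition, $\mu_i(U)=0$. Under the second, $F$ is null, and (6) applied to $z_i=-1_U$, with the other components zero, again gives $\mu_i(U)=0$. Hence $g_i>0$ for all $i$.

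By (6) and homogeneity, $A^*z\ge0$ implies $\langle z,\mathbf 1-Ag\rangle\ge0$. The asymptotic Farkas lemma gives $\mathbf 1-Ag\in\operatorname{cl}A(P)$, and in particular $g_i\le1$. Lemma 3.1 provides a solution $y\ge g/2$, which is positive on $E\setminus F$. □

The construction of $g$ is the argument of Yan [21]; see also Brannath and Schachermayer [3]. Lemma 3.1 is what turns $g$ into an exact solution.

For two marginals the limit can be eliminated. Call a pair $(U,V)$ of measurable subsets of $\Omega_1$ and $\Omega_2$ *closed* if $\lambda(E\cap(U\times V^c))=0$. Call it *tight* if it is closed and $\mu_1(U)=\mu_2(V)$. Hall's condition reads as follows.

Condition H. Every closed pair satisfies $\mu_1(U)\le\mu_2(V)$.

**Theorem 3.3.** *Let $N=2$.*

(i) *The system (4) has no solution iff there exist $z^1,z^2\in L^\infty(\mu_1)\times L^\infty(\mu_2)$ with*

$$A^*z^1\ge0,\qquad p(z^1)=0,\qquad A^*z^2\ge0\ \text{a.e. on }\{A^*z^1=0\},\qquad p(z^2)<0.\tag{7}$$

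(ii) *It has a solution which is positive a.e. on $E$ iff Condition H holds and $(U^c,V^c)$ is closed whenever $(U,V)$ is tight.*

**Proof.** Under (7), a solution would vanish where $A^*z^1>0$, which gives the contradiction $p(z^2)\ge0$. The necessity in (ii) follows from the identity $\mu_2(V)-\mu_1(U)=\int_{U^c\times V}y$ for closed pairs. If a closed pair violates Condition H, then (7) holds with $z^1=0$ and $z^2=(-1_U,1_V)$. So assume Condition H.

*Step 1. Suppose that the only tight pairs are $(\varnothing,\varnothing)$ and $(\Omega_1,\Omega_2)$.* We claim that for each $\delta\in(0,1)$ there is $\rho>0$ such that $\mu_2(V)-\mu_1(U)\ge\rho$ for all closed pairs with $\delta\le\mu_1(U)+\mu_2(V)\le2-\delta$.

Otherwise there are closed pairs with $1_{U_n}\to u$ and $1_{V_n}\to v$ weak\*, where $\int u=\int v\in(0,1)$. Then $1_{U_n}\otimes(1-1_{V_n})\to u\otimes(1-v)$ weak\* in $L^\infty(\lambda)$, so the pair $(\{u>0\},\{v=1\})$ is closed. Since $\mu_1(u>0)\ge\int u=\int v\ge\mu_2(v=1)$, it is tight and nontrivial. This contradiction proves the claim.

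Let $z=(-a,a')$ satisfy $A^*z\ge0$ and $p(z)\le1$. The pairs $(\{a>t\},\{a'>t\})$ are closed, and

$$\int_{\mathbb R}\big(\mu_2(a'>t)-\mu_1(a>t)\big)\,dt=p(z)\le1.$$

So the nonincreasing function $H(t):=\mu_1(a>t)+\mu_2(a'>t)$ lies in $[\delta,2-\delta]$ only on a set of length at most $1/\rho$. Hence there are $t_0<t_1\le t_0+1+1/\rho$ with $H(t_0)>2-\delta$ and $H(t_1)<\delta$. It follows that

$$\lambda(A^*z>1+1/\rho)\le\mu_1(a\le t_0)+\mu_2(a'>t_1)<2\delta.$$

Thus $\mathcal C$ is bounded in measure. Condition H gives $\lambda(E)>0$, so Theorem 3.2 provides a solution which is positive on $E$.

*Step 2. The general case.* Countable unions and intersections of closed pairs are closed. The function $\mu_2(V)-\mu_1(U)$ is modular and nonnegative on closed pairs, so the same holds for tight pairs.

Let $(U_n,V_n)$ be a sequence of tight pairs which is dense among them in the $L^1$ metric. Put

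$$z^1:=\sum_n2^{-n}(-1_{U_n},1_{V_n}),\qquad\theta_1:=(1_{U_n})_n,\qquad\theta_2:=(1_{V_n})_n.$$

Then $A^*z^1\ge0$, $p(z^1)=0$, and

$$E_0:=\{A^*z^1=0\}=\{\omega\in E\mid\theta_1(\omega_1)=\theta_2(\omega_2)\}.$$

Since finite intersections of the $(U_n,V_n)$ are tight, $\theta_1$ and $\theta_2$ have the same law on $\{0,1\}^{\mathbb N}$. Let $W$ be the set of $\omega_1$ for which $\theta_1(\omega_1)$ is not an atom of this law. By Fubini's theorem, $E_0\cap(W\times\Omega_2)$ is null. If $\mu_1(W)>0$, then (7) holds with $z^2:=(-1_W,0)$.

Suppose that $\mu_1(W)=0$, and fix an atom $t$. The sets $\Omega_i^t:=\theta_i^{-1}(t)$ have the same positive measure. The pairs

$$(U^+,V^+):=\bigcap_{t_n=1}(U_n,V_n),\qquad(U^-,V^-):=(U^+,V^+)\cap\bigcup_{t_n=0}(U_n,V_n)$$

are tight, and their difference is $(\Omega_1^t,\Omega_2^t)$.

If $(U,V)$ is closed for the block $E\cap(\Omega_1^t\times\Omega_2^t)$, then $(U^-\cup U,V^-\cup V)$ is closed for $E$. Hence $\mu_1(U)\le\mu_2(V)$. In case of equality, the enlarged pair is tight, so it is a limit of pairs $(U_n,V_n)$. Each of these either contains $(\Omega_1^t,\Omega_2^t)$ or misses it. Hence $(U,V)$ is trivial in the block.

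So Step 1 applies to every block, with normalized marginals. Adding the resulting plans with the weights $\mu_1(\Omega_1^t)$, we get a solution of (4) which is positive on $E_0$. This proves (i). Under the hypotheses of (ii) we have $E_0=E$, and Condition H for the pair $(W,\varnothing)$ gives $\mu_1(W)=0$. This proves (ii). □

**Example 3.1.** Let $E=\{\omega\in[0,1]^2\mid\omega_1<\omega_2\}$, with Lebesgue marginals. Thin strips above the diagonal show that $\mathbf 1\in\operatorname{cl}A(P)$, so there is no classical certificate. However, (7) holds with $z^1=(-\omega_1,\omega_2)$ and $z^2=(-1,0)$.

The certificate (7) consists of one facial reduction step, in the sense of Borwein and Wolkowicz [2], followed by a classical certificate. For finite matrices, Theorem 3.3(ii) is classical; see Brualdi [4]. Kellerer [11] characterized solvability when $y$ must lie below a given integrable function, which makes the problem weakly compact. Related questions on doubly stochastic densities are treated by Sudakov [20]. Theorems 3.2 and 3.3 require no upper bound.

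**4. On transportation plans without a density.** For a closed subset $E$ of a product of two Polish spaces, Strassen [19] proved that a condition of Hall type characterizes the existence of a plan concentrated on $E$. For Borel sets, the duality theory of Kellerer [12] computes the supremum of $\pi(E)$ over all plans $\pi$, but this need not be attained.

Open sets are covered by Theorem 3.3. Indeed, an open set is a countable disjoint union of measurable rectangles. Replacing each piece of a plan by the product measure with the same marginals gives a plan with a density.

We now show that no criterion exists for intersections of an open and a closed set. Let $\Omega:=\{0,1\}^S$, and let $m$ be the fair coin-tossing measure on $\Omega$. Spaces of probability measures carry their usual Borel structure.

**Theorem 4.1.** (i) *There is a locally closed set $E\subset\Omega\times\Omega$ such that the following property of a probability $\mu$ on $\Omega$ is not certifiable: no plan with both marginals $\mu$ is concentrated on $E$.*

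(ii) *The following property of a probability $Q$ on $\Omega\times\Omega$ is not certifiable: no plan with both marginals $m$ is absolutely continuous with respect to $Q$.*

**Proof.** For $s\in S$ let

$$D_s:=\{\omega\mid\omega_s=0,\ \omega_t=1\text{ for all }t\subsetneq s\}.$$

Let $\tau_s$ flip the coordinates $t\subset s$, and put $G_s:=\{(\omega,\tau_s\omega)\mid\omega\in D_s\}$. On $G_s$ the only coordinate which passes from $0$ to $1$ is $s$. So the compact sets $G_s$ are disjoint and relatively open in $E:=\bigcup_sG_s$. Hence $E$ is locally compact, and therefore locally closed.

Let $\pi$ be a probability on $E$ with equal marginals. Integrating $\omega'_s-\omega_s$ with respect to $\pi(d\omega,d\omega')$, we get

$$\pi(G_s)=\sum_{t\supsetneq s}\pi(G_t).$$

So every node of positive mass has a proper extension of positive mass. Therefore, if $\pi$ is concentrated on $\bigcup_{s\in T}G_s$, then $T$ has a branch.

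For a tree $T$, let $\mu_T$ be the image of $m$ under the map which sets the coordinates outside $T$ to zero. Fix summable weights $e_s>0$. Let $Q_T$ be the probability proportional to $\sum_{s\in T}e_sm_s$, where $m_s$ is the image of $m|_{D_s}$ under $\omega\mapsto(\omega,\tau_s\omega)$. Both $\mu_T$ and $Q_T$ depend continuously on $T$.

A plan on $E$ with marginals $\mu_T$ is concentrated on $\bigcup_{s\in T}G_s$. The same is true of a plan with marginals $m$ which is absolutely continuous with respect to $Q_T$. If either plan exists, $T$ has a branch.

Conversely, let $\sigma$ be a branch of $T$. The sets $D_{\sigma|k}$, $k\in\mathbb N$, partition $\Omega$ up to a set which is null for $m$ and $\mu_T$, and so do their images under $\tau_{\sigma|k}$. These maps therefore combine into a transformation preserving both measures, namely the binary adding machine on the coordinates of $\sigma$. Its graph carries the two required plans. The conclusion follows from (T). □

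**5. On zero duality gap under no-arbitrage conditions.** In the notation of §1, the hypotheses of Clark [5] and the supplementary condition of Zălinescu [22] are the following.

Condition A.1. The set $(\bar y+L^\perp)\cap P$ has a nonzero element.

Condition A.2. Some $x_0\in L$ is strictly positive under every nonzero positive continuous linear functional on $L$.

Condition A.3. If $x\in L\cap K$ and $\langle x,\bar y\rangle=0$, then $x=0$.

Condition B.3′. If $y\in L^\perp\cap P$ and $\langle c,y\rangle=0$, then $-y\in P$.

Together they give $\alpha=\beta$ in finite dimensions, but not in general; see [22, Proposition 2.3, Example 2.3]. The next result shows that they cannot be completed to a certifiable necessary and sufficient condition. The data are $c$, $\bar y$ and a sequence $(a_j)$ whose weak\* closed span is $L$.

**Theorem 5.1.** *Let $X=\ell_\infty$ and $Y=\ell_1$ have their usual orders. No certifiable property of the data is equivalent to $\alpha=\beta$ on the class of problems which satisfy Conditions A.1, A.2, A.3 and B.3′ and have finite $\alpha$ and $\beta$. The same holds for $\alpha<\beta$.*

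**Proof.** We use the index set $\{*\}\cup(S\times\{1,2,3\})$. Call $u\in\ell_1(S)$ a *flow* if $u(s)=2\sum_nu(s^\frown n)$ for all $s$. A flow which is positive at a node is positive at one of its children. Hence

$$u(\varnothing)>0,\quad u\le0\text{ outside }T\quad\Rightarrow\quad T\text{ has a branch}.\tag{8}$$

Put $e(s):=\prod_{i<|s|}2^{-s_i-2}$. For $\sigma\in\mathbb N^{\mathbb N}$, put $\chi_\sigma(s):=2^{-|s|}$ if $s\subset\sigma$, and $\chi_\sigma(s):=0$ otherwise. These are flows with value $1$ at $\varnothing$ and sum $2$.

Given trees $T$ and $T'$, let $(a_j)$ list the coefficient vectors of the following equations in $h\in Y$:

- $h(\cdot,1)$ and $h(\cdot,3)$ are flows, and $h(\varnothing,1)=h(\varnothing,3)$;
- $h(s,2)=-e(s)h(s,1)$ and $(1-1_{T'}(s))h(s,3)=0$ for all $s$;
- the sum of all coordinates of $h$ is $0$.

Their solution space is $L^\perp$. Let $c$ be the indicator of $(\varnothing,1)$, and set

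$$\bar y(*):=8,\qquad\bar y(s,1):=\bar y(s,3):=e(s),\qquad\bar y(s,2):=e(s)\big(e(s)+1_T(s)\big).$$

The data are Borel functions of $(T,T')$. Since $\bar y$ is strictly positive and $L$ contains the order unit $1$, the four conditions hold and both values are finite.

If $T'$ has no branch, then (8) applied to $\pm h(\cdot,3)$ gives $h(\varnothing,1)=0$ for all $h\in L^\perp$. So $c\in L$ and $\alpha=\beta=1$.

Now let $\tau$ be a branch of $T'$. The indicator of $\{(\varnothing,1),(\varnothing,2)\}$ belongs to $L$ and dominates $c$, so $\beta\le3$. For any $\sigma\in\mathbb N^{\mathbb N}$, take $h\in L^\perp$ with $h(\cdot,1)=e+\chi_\sigma$ and $h(\cdot,3)=2\chi_\tau$, and put $y_\sigma:=\bar y+h$. Then $\langle c,y_\sigma\rangle=3$.

The only coordinates of $y_\sigma$ which can be negative are $y_\sigma(s,2)=e(s)(1_T(s)-\chi_\sigma(s))$ with $s\subset\sigma$ and $s\notin T$. Hence $\|y_\sigma^-\|_1\le2^{-\sigma_0}$. For $x\in L$ with $x\ge c$ we get

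$$\langle x,\bar y\rangle=\langle x,y_\sigma\rangle\ge3-2^{-\sigma_0}\|x-c\|_\infty.$$

Letting $\sigma_0\to\infty$ gives $\beta=3$.

If $\sigma$ is a branch of $T$, then $y_\sigma\ge0$ and $\alpha=3$. If $T$ has no branch, let $\bar y+h\ge0$ with $h\in L^\perp$. The flow $h(\cdot,1)-e$ is nonpositive outside $T$, so (8) gives $h(\varnothing,1)\le1$. Hence $\alpha\le2$.

Thus $\alpha<\beta$ iff $T'$ has a branch and $T$ has none. Apply (T) with $T=\{\varnothing\}$ fixed for the first assertion, and with $T'=S$ fixed for the second. □
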